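# Trilevel and Multilevel Optimization with Subanalytic Data: the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex function over the solutions of $N$ nested composite convex problems; the trilevel case is $N=2$. Shafiei, Kungurtsev and Marecek proposed averaging the proximal-gradient maps of the layers and stated rates between $k^{-1/2}$ and $k^{-3/2}$. We assume that the data are subanalytic near the solution, which includes all semialgebraic and all analytic data. We show that restarting the same averaged map and extrapolating gives distance $O(e^{-c\sqrt k})$ to the solution, for every $N$. The algorithm uses no constant of the problem. We also prove that the exponent $\sqrt k$ is optimal for deterministic first-order methods with dimension-free guarantees.

## 1 Introduction

In a hierarchical, or multilevel, optimization problem, each objective is minimized over the minimizers of the preceding one. Such problems model strict priorities: one first fits trusted data, then fits less reliable data, and finally chooses the simplest remaining model.

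The feasible sets of the upper layers are known only implicitly. Weighting the layers removes this difficulty but introduces a bias. Making the bias small makes the weighted problem ill-conditioned, and the effect compounds with each layer. We cancel the bias by extrapolation, so that accurate answers can be obtained from weights that stay bounded away from zero.

Section 2 gives the algorithm and studies the fixed points of the averaged map. Section 3 proves the rate and the matching lower bound. Section 4 treats hierarchies of non-expansive operators.

### 1.1 The Problem

Let $\phi_i=f_i+g_i$ be convex, with $f_i$ smooth, and let $\omega$ be strongly convex. We seek

$$x^*=\arg\min_{x\in X_N}\omega(x),\qquad X_i=\arg\min_{x\in X_{i-1}}\phi_i(x)\quad(1\le i\le N),\qquad X_0=\mathbb R^n. \tag{1}$$

One *iteration* evaluates each gradient and each individual proximal map once. We prove two results.

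- For subanalytic data and any $N$, $k$ iterations give a point within $O(e^{-c\sqrt k})$ of $x^*$ (Theorem 7). Accuracy $\eta$ thus costs $O(\log^2(1/\eta))$ iterations. No quadratic growth, linear regularity or constraint qualification is needed.
- On a class of semialgebraic problems for which the constants in this bound are fixed, every deterministic first-order method needs $\Omega(\log^2(1/\eta))$ queries (Theorem 8).

Subanalyticity is an assumption that [1] does not make. The constant $c$ depends on the problem and on $N$, and can be extremely small. We work in exact arithmetic. The lower bound lets the dimension grow with $k$, so it does not exclude faster methods in a fixed dimension.

### 1.2 Related Work

Shafiei, Kungurtsev and Marecek [1] extended the bilevel method of Sabach and Shtern [2] to (1). Their main theorem states function-value rates $O(k^{-3/2})$, $O(k^{-1})$ and $O(k^{-1/2})$ for the bottom, middle and top layers. That theorem does not hold as stated (Example 2), and we do not use it. Multiscale weights for hierarchies go back to Attouch [3] and Cabot [4].

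For two layers, accelerated methods have polynomial rates under Hölderian growth [5, 6]. With a strongly convex top layer and growth of order $q>1$, Song, Shi and Jiang [7] obtain $\widetilde O(\eta^{-(q-1)/(2q)})$ iterations. These bounds need no subanalyticity, but they use the proximal map of a sum of the non-smooth terms. Faster convergence is available when regularization is exact [8], and locally for Newton-type methods under quadratic growth conditions [9]. Under convexity and smoothness alone, zero-respecting methods admit no uniform rate for the absolute error in the upper value [10]. We know of no published superpolynomial rate for general semialgebraic instances of (1).

Extrapolation in a penalty or regularization parameter is classical [11]; see Bach [12] and Hegde, Cockayne and Oates [13] for recent uses. Extrapolating a Puiseux series to a singular endpoint is the power-series endgame of Morgan, Sommese and Wampler [14]. Dong, Grigas and Gupta [15] approximate analytic solution paths at polylogarithmic cost. In our setting, $x^*$ is an iterated limit in $N+1$ parameters, their required separation is unknown, and we have no residual with which to test a candidate.

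Lemma 2 is a special form of subanalytic rectilinearization [16, 17]. Our selection rule is a variant of Lepskii's principle [18]. The lower bound uses a resisting oracle [19] and smoothing by infimal convolution [20]. Its order is suggested by the metric entropy of analytic functions [21].

### 1.3 Examples

**Example 1.** Our assumptions allow least-squares and logistic losses. They also allow the $\ell_1$, group and nuclear norms, and indicators of polyhedra, balls and spectrahedra, in any layer.

**Example 2.** Let $n=1$, $g_1=g_2=f_1=0$, $f_2(x)=\frac12(x-1)^2$ and $\omega(x)=\frac12x^2$, so that $x^*=1$. The growth condition of [1] is vacuous here, because it is imposed only outside $X_1=\mathbb R$.

The top and middle weights in the main theorem of [1] satisfy $\sum\alpha_k=\infty$ and $\sum\beta_k<\infty$. With gradient steps $1/2$, the iteration gives
$$|x^{k+1}|\le(1-\alpha_k/2)|x^k|+\beta_k/2 .$$
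Hence $x^k\to0$, and $\phi_2(x^k)-\phi_2(x^*)\to1/2$.

**Example 3.** Changing the weights alone cannot give our result. Let $q\ge3$ be an integer, and let $f_1(x)=|x|^q/(q(q-1))$ on $[-1,1]$, continued by its tangent lines. Take $f_2=g_1=g_2=0$ and $\omega(x)=\frac12(x-1)^2$. Then $x^*=0$.

Any average of gradient steps with step sizes at most $1$ sends $x\in[0,1]$ into $[x-x^{q-1}/(q-1),\,1]$. The left endpoint is increasing in $x$. Starting from $x^0=1$, we therefore have $x^k=\Omega(k^{-1/(q-2)})$ for all choices of weights.

### 1.4 Preliminaries

Put $f_{N+1}=\phi_{N+1}=\omega$ and $g_{N+1}=0$, and define
$$T_i^s(x)=\operatorname{prox}_{sg_i}(x-s\nabla f_i(x)).$$
Under Assumption 1 below and for $0<s\le1/L$, these maps are non-expansive and $T_{N+1}^s$ is $(1-s\mu)$-Lipschitz. Moreover, $y=T_i^s(x)$ satisfies [22, Theorem 10.16]

$$\phi_i(y)\le\phi_i(v)+\frac{\|x-v\|^2-\|y-v\|^2}{2s}-\frac{\mu_i}{2}\|x-v\|^2\qquad\text{for all }v, \tag{2}$$

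where $\mu_{N+1}=\mu$ and $\mu_i=0$ otherwise.

We call a set or function *definable* if it is globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. Semialgebraic functions are definable, and so are analytic functions restricted to compact balls. Anything described from definable objects by a first-order formula is definable.

A *restricted analytic function* agrees on $[-1,1]^m$ with a function analytic near that cube, and is zero elsewhere. A *term* is built from coordinates and real constants by sums, products, reciprocals, integer-order roots and restricted analytic functions. By convention, $0^{-1}=0$ and roots of negative numbers are $0$. We use two published facts.

- Every definable set is a finite Boolean combination of sets $\{F>0\}$, with $F$ a term [23].
- For every definable $F:\mathbb R^m\to\mathbb R$, there are finitely many terms such that at each point $F$ equals one of them [24, Corollary 2.15].

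## 2 Convergence Analysis for Trilevel and Multilevel Problems

### 2.1 Assumptions and the Algorithm

**Assumption 1.** The functions $f_i$ and $\omega$ are convex with $L$-Lipschitz gradients, and $\omega$ is $\mu$-strongly convex. Each $g_i$ is proper, lower semicontinuous and convex. Each $\phi_i$ attains a finite minimum on $X_{i-1}$.

**Assumption 2.** For some open ball $\mathcal U$ centred at $x^*$, the restrictions of $f_i$ and $\omega$ to $\mathcal U$, and of $g_i$ to $\mathcal U\cap\operatorname{dom}g_i$, are definable.

For $\varepsilon=(\varepsilon_0,\dots,\varepsilon_N)\in(0,\infty)^{N+1}$, define positive weights by $\alpha_{i+1}=\varepsilon_i\alpha_i$ for $1\le i\le N$ and $\sum_{i=1}^{N+1}\alpha_i=1$. The averaged map of [1], with common step size $\varepsilon_0$, is
$$G_\varepsilon=\sum_{i=1}^{N+1}\alpha_iT_i^{\varepsilon_0}.$$
For $\varepsilon_0\le1/L$ it is a contraction, and we write $x(\varepsilon)$ for its fixed point. If also all $\varepsilon_i\le1$, then

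$$\operatorname{Lip}(G_\varepsilon)\le1-\mu\varepsilon_0\alpha_{N+1}\le1-\frac{\mu}{N+1}\,\varepsilon_0\varepsilon_1\cdots\varepsilon_N. \tag{3}$$

For an integer $p\ge1$, define a bijection $\varepsilon=\pi_p(u)$ of $(0,\infty)^{N+1}$ by
$$\varepsilon_i=(u_i\,\varepsilon_{i+1})^p\quad(0\le i\le N),\qquad\varepsilon_{N+1}:=1 .$$
On the curve $\varepsilon=\pi_p(t,\dots,t)$ we have $\varepsilon_0\cdots\varepsilon_N=t^{A(p)}$, where
$$A(p)=\sum_{i=1}^{N+1}(p+p^2+\dots+p^i).$$
Put $\Gamma_\ell=\ell^{A(\ell!)+1}$.

**The extrapolated point $\mathcal E(\ell,m)$.** For $j=0,\dots,m$, let $t_j=(m+j)/(m\ell)$. Starting from $x^0$, apply $G_\varepsilon$ with $\varepsilon=\pi_{\ell!}(t_j,\dots,t_j)$ exactly $4m\Gamma_\ell$ times, and call the result $z_j$. Set
$$\mathcal E(\ell,m)=\sum_{j=0}^mc_{m,j}z_j,\qquad c_{m,j}=\prod_{i\ne j}\frac{t_i}{t_i-t_j}=(-1)^j\frac m{m+j}\binom{2m}m\binom mj .$$

**Algorithm 1 (extrapolated averaging).**

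*Input:* a point $x^0$ and a budget $k$. Set $\bar x=x^0$.

*For* $\ell=2,3,\dots$:

1. Set $m_\ell=\big\lfloor\sqrt{k/(2^{\ell+2}\Gamma_\ell)}\big\rfloor$.
2. If $m_\ell<\ell$, stop and return $\bar x^k=\bar x$.
3. Replace $\bar x$ by its projection onto the closed ball with centre $\mathcal E(\ell,m_\ell)$ and radius $2^{-m_\ell}$.

Round $\ell$ uses at most $8m_\ell^2\Gamma_\ell\le2^{1-\ell}k$ iterations, so the total is at most $k$. Only a fixed number of vectors is stored. Early rounds may use step sizes above $1/L$; the analysis makes no use of their output.

### 2.2 Properties of the fixed points

Write $y_i(\varepsilon)=T_i^{\varepsilon_0}(x(\varepsilon))$.

**Lemma 1.** *Under Assumption 1,*
$$\lim_{\varepsilon_N\downarrow0}\cdots\lim_{\varepsilon_1\downarrow0}\lim_{\varepsilon_0\downarrow0}\big(x(\varepsilon),y_1(\varepsilon),\dots,y_{N+1}(\varepsilon)\big)=(x^*,\dots,x^*).$$

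*Proof.* Let $\Psi_{N+1}=\omega$ and $\Psi_i=\phi_i+\varepsilon_i\Psi_{i+1}$. These functions are lower semicontinuous, strongly convex and finite at $x^*$. Let $v_i$ minimize $\Psi_i$ over $X_{i-1}$. It depends only on $\varepsilon_i,\dots,\varepsilon_N$, and $v_{N+1}=x^*$.

Fix $\varepsilon_1,\dots,\varepsilon_N$ and put $s=\varepsilon_0$. Since $x=\sum\alpha_iy_i$,
$$\sum\alpha_i\|y_i-v_1\|^2=\|x-v_1\|^2+\sum\alpha_i\|y_i-x\|^2 .$$
Averaging (2) therefore gives
$$\sum\alpha_i\phi_i(y_i)+\frac1{2s}\sum\alpha_i\|y_i-x\|^2+\frac{\alpha_{N+1}\mu}2\|x-v_1\|^2\le\alpha_1\Psi_1(v_1).$$
Each $\phi_i$ has an affine minorant, so the first sum is at least $-C(1+\|x-v_1\|+\sum\|y_i-x\|)$, with $C$ independent of $s$. As $s\downarrow0$, it follows that $x$ stays bounded and $y_i-x\to0$. By lower semicontinuity, every cluster point $x'$ satisfies $\Psi_1(x')\le\Psi_1(v_1)$. Thus $x$ and all $y_i$ tend to $v_1$.

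Next, $\Psi_i(v_i)\le\Psi_i(v_{i+1})$ and $\phi_i(v_i)\ge\phi_i(v_{i+1})$. Hence
$$\Psi_{i+1}(v_i)\le\Psi_{i+1}(v_{i+1}),\qquad\phi_i(v_i)\le\phi_i(v_{i+1})+\varepsilon_i\big(\Psi_{i+1}(v_{i+1})-\inf\Psi_{i+1}\big).$$
Let $\varepsilon_i\downarrow0$. The first inequality keeps $v_i$ bounded, and the second puts its cluster points in $X_i$. The first then forces every cluster point to equal $v_{i+1}$. ∎

### 2.3 Analysis under subanalyticity

We now turn this iterated limit into the value of a holomorphic function of one variable.

Suppose $\pi_p(u)=\pi_{rp}(u')=\varepsilon$, with $r$ a positive integer. Then
$$u_i=(u_i')^r\varepsilon_{i+1}^{\,r-1},\qquad\varepsilon_{i+1}=\prod_{j>i}u_j^{p^{j-i}}=\prod_{j>i}(u_j')^{(rp)^{j-i}}.$$
Below, a monomial has non-negative integer exponents. These identities have two consequences.

**(a)** Each $u_i$ is the $r$-th power of a non-constant monomial in $u'$.

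**(b)** If the first non-zero entry of $\kappa\in\mathbb Z^{N+1}$ is positive, then $u^\kappa$ is a non-constant monomial in $u'$ for all large $r$. Indeed, if that entry is $\kappa_i$, then
$$u^\kappa=(u_i')^{r\kappa_i}\prod_{j>i}u_j^{\kappa_j+\kappa_i(r-1)p^{j-i}},$$
and all exponents are non-negative for large $r$.

**Lemma 2.** *Let $F:(0,\infty)^{N+1}\to\mathbb R$ be bounded and definable. For some $p$, the function $F\circ\pi_p$ agrees with a convergent power series for all sufficiently small positive $u$.*

*Proof.* Call a function $F$ *expandable* if, for some $p$ and all small positive $u$,
$$F(\pi_p(u))=u^\nu H(u),$$
where $\nu\in\mathbb Z^{N+1}$ and $H$ is a real convergent power series. By (a), $p$ may be replaced by any multiple. Expandable functions therefore form a ring, which contains the constants and the coordinates.

Suppose $H\ne0$, and let $\kappa^1$ be the lexicographically least exponent in its support. By Dickson's lemma, we can write $H=\sum_{j=1}^Ju^{\kappa^j}H_j$. Here the $\kappa^j$ are distinct elements of the support, the $H_j$ converge, and $H_1(0)\ne0$. Apply (b) to each $\kappa^j-\kappa^1$ with $j\ge2$. After passing to a multiple of $p$, we may then assume $H(0)\ne0$. Applying (b) to $\pm\nu$, we may also assume that $\nu\ge0$ or $\nu\le0$ componentwise.

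This normal form shows that an expandable function has constant sign for small $u$. Its reciprocal is expandable, and by (a) so are its roots. If it is bounded for small $u$, then $\nu\ge0$, so it is a convergent power series.

Now let $h$ be restricted analytic and let $F_1,\dots,F_m$ be expandable. For a common $p$, each $1-F_j^2$ has constant sign for small $u$. If one is negative, then $h(F_1,\dots,F_m)=0$ there. Otherwise each $F_j\circ\pi_p$ is a convergent power series with constant term in $[-1,1]$, and the composition with $h$ is a convergent power series. By induction, every term is expandable.

By the first fact in Section 1.4, any definable set either contains or misses $\pi_p((0,\rho)^{N+1})$, for suitable $p$ and $\rho$. By the second, finitely many definable sets, on each of which $F$ equals a term, cover the domain of $F$. For common $p$ and $\rho$, one of them contains $\pi_p((0,\rho)^{N+1})$. So $F$ is expandable, and boundedness finishes the proof. ∎

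**Definition 3.** Let $0<\rho\le\min\{1,1/L\}$. Problem (1) has *type $(p_0,\rho)$* if, for every multiple $p$ of $p_0$, the curve
$$x_p(t)=x(\pi_p(t,\dots,t)),\qquad0<t<\rho,$$
extends holomorphically to the disc $|t|<\rho$, with $x_p(0)=x^*$ and $\|x_p(t)-x^*\|\le1$.

**Proposition 4.** *Under Assumptions 1 and 2, problem (1) has type $(p_0,\rho)$ for some $p_0$ and $\rho$.*

*Proof.* Let $\mathcal D$ be the set of $\varepsilon$ with $\varepsilon_0\le1/L$ for which $x(\varepsilon)$ and all $y_i(\varepsilon)$ lie in $\mathcal U$. Local minimizers of convex functions are global. Hence, for $x,y\in\mathcal U$, the relation $y=T_i^s(x)$ says that $y$ minimizes
$$g_i(\cdot)+\langle\nabla f_i(x),\cdot\rangle+\|\cdot-x\|^2/(2s)$$
over $\mathcal U\cap\operatorname{dom}g_i$. This relation is definable. So are $\mathcal D$ and the restriction of $x(\cdot)$ to $\mathcal D$.

Apply Lemma 2 to the characteristic function of $\mathcal D$ and to the coordinates of $x(\cdot)$, extended by zero outside $\mathcal D$. We obtain a common exponent $p_0$ and a common box $(0,\rho)^{N+1}$. The characteristic function is continuous on this box, hence constant. Let $H$ be the vector power series representing the extension of $x(\cdot)$.

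We have $u_i=\varepsilon_i^{1/p_0}/\varepsilon_{i+1}$. Choose $\varepsilon_N$ small, then $\varepsilon_{N-1}$ sufficiently small, and so on. By Lemma 1, this produces a sequence along which $u\to0$ and $x,y_1,\dots,y_{N+1}\to x^*$. Therefore the image of the box lies in $\mathcal D$, and $H(0)=x^*$.

Shrink $\rho$ so that $\rho\le\min\{1,1/L\}$ and $\|H-x^*\|\le1$ on the complex polydisc of radius $\rho$. For any multiple $p$ of $p_0$, (a) gives $x_p(t)=H(t^{b_0},\dots,t^{b_N})$ with positive integers $b_i$. This is the required extension. ∎

## 3 Convergence Rate Analysis for Trilevel and Multilevel Problems

### 3.1 Technical lemmas

The first lemma gives the upper bound. Put $D=\|x^0-x^*\|$.

**Lemma 5.** *Suppose that Assumption 1 holds, that the problem has type $(p_0,\rho)$, and that $\ell\ge\max\{p_0,\,64/\rho,\,(N+1)/\mu\}$. Then, for all $m\ge1$,*
$$\|\mathcal E(\ell,m)-x^*\|\le(D+2)\,4^{-m}.$$

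*Proof.* The integer $p=\ell!$ is a multiple of $p_0$, and $1/\ell\le t_j\le\rho/32$. By (3), every map used has Lipschitz constant at most $1-1/\Gamma_\ell$. Thus
$$\|z_j-x_p(t_j)\|\le(D+1)e^{-4m}\le(D+1)32^{-m}.$$
Let $P$ be the Taylor polynomial of $x_p$ of degree $m$ at $0$. Cauchy's estimates give
$$\|x_p(t_j)-P(t_j)\|\le\sum_{i>m}32^{-i}\le32^{-m}.$$
By Lagrange interpolation, $\sum_jc_{m,j}P(t_j)=P(0)=x^*$. The claim follows because $\sum_j|c_{m,j}|\le\binom{2m}m2^m\le8^m$. ∎

The second lemma will limit how much $k$ queries can reveal about the endpoint of a curve. Matrix indices run from $0$ to $d$.

**Lemma 6.** *Let $k\ge2$ and $d\ge14\sqrt k$. For $1\le j\le k$, let $\tau_j\in[0,1]$, $b_j=(1,\tau_j,\dots,\tau_j^d)^\top$ and $0\le\delta_j\le26\sqrt{\tau_j+1/k}$. Define*
$$Q_0=I,\qquad Q_j=Q_{j-1}+W_j,\qquad W_j=\delta_j\frac{b_jb_j^\top}{b_j^\top Q_{j-1}^{-1}b_j}.$$
*Then $(Q_k^{-1})_{00}\ge e^{-219\sqrt k}$.*

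*Proof.* Put $Q^{(r)}=I+\sum_{j:\,\tau_j>16^{-r}}W_j$, so that $Q^{(0)}=I$. Add the omitted $W_j$ to $Q^{(r)}$ in increasing order of $j$. Just before $W_j$ is added, the current matrix dominates $Q_{j-1}$. Its determinant therefore grows by a factor of at most $1+\delta_j$. Hence

$$\log\det Q_k-\log\det Q^{(r)}\le26k\sqrt{16^{-r}+1/k}. \tag{4}$$

Let $R$ be the least integer with $16^{-R}\le1/k$, and put $n_r=7\sqrt k\,2^{-r}$. The right side of (4) is at most $37\sqrt k$ for $r=R$, and at most $n_r^2$ for $r<R$.

For a positive definite matrix $Q$, define
$$\gamma_i(Q)=\log\min\{\psi^\top Q\psi:\ \psi_0=\dots=\psi_{i-1}=0,\ \psi_i=1\}.$$
These quantities are monotone in $Q$. By Schur complements,
$$\sum_i\gamma_i(Q)=\log\det Q,\qquad\gamma_0(Q)=-\log(Q^{-1})_{00}.$$

Identify $\psi$ with the polynomial $\sum\psi_it^i$. Then $\psi^\top Q^{(r)}\psi$ equals $\sum\psi_i^2$ plus a non-negative combination of values $\psi(\tau_j)^2$ with $\tau_j>16^{-r}$. If $\psi_0=0$, division by $t$ multiplies this form by at most $16^{2r}$. Consequently,

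$$\gamma_i(Q^{(r)})\le\gamma_{i+1}(Q^{(r)})+6r\qquad(0\le i<d). \tag{5}$$

For $r<R$, the differences $\gamma_i(Q^{(r+1)})-\gamma_i(Q^{(r)})$ are non-negative and sum to at most $n_r^2$. If $i+n_r\le d$, the interval $[i,i+n_r]$ contains more than $n_r$ indices. At one of them, say $i'$, the difference is at most $n_r$. With (5), this gives
$$\gamma_i(Q^{(r+1)})\le\gamma_{i'}(Q^{(r)})+(6r+7)n_r .$$

Start from $i=0$ and apply this successively for $r=R-1,\dots,0$. The indices remain admissible because $\sum n_r\le14\sqrt k\le d$. Also $\gamma_i(I)=0$ for every $i$, and (4) gives $\gamma_0(Q_k)\le\gamma_0(Q^{(R)})+37\sqrt k$. Therefore
$$\gamma_0(Q_k)\le37\sqrt k+7\sqrt k\sum_{r\ge0}(6r+7)2^{-r}=219\sqrt k.\qquad∎$$

### 3.2 The Main Result

**Theorem 7.** *Let $N\ge1$ and let Assumptions 1 and 2 hold. Let $(p_0,\rho)$ be a type of the problem, as provided by Proposition 4. Put*
$$\ell_0=\Big\lceil\max\Big\{p_0,\frac{64}\rho,\frac{N+1}\mu,\log_2(D+2)\Big\}\Big\rceil,\qquad c=(2^{\ell_0+2}\Gamma_{\ell_0})^{-1/2}.$$
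*For every $k\ge(\ell_0/c)^2$, Algorithm 1 uses at most $k$ iterations and returns a point satisfying*

$$\|\bar x^k-x^*\|\le4\cdot2^{-c\sqrt k}. \tag{6}$$

*For every layer $1\le i\le N+1$ and every $0<s\le1/L$,*

$$\phi_i(T_i^s(\bar x^k))-\phi_i(x^*)\le\frac8s\,4^{-c\sqrt k}. \tag{7}$$

*If $\phi_i$ is finite near $x^*$, as $\omega$ always is, then also $|\phi_i(\bar x^k)-\phi_i(x^*)|=O(2^{-c\sqrt k})$.*

*Proof.* The sequence $m_\ell$ is non-increasing, and $m_{\ell_0}=\lfloor c\sqrt k\rfloor\ge\ell_0$. So round $\ell_0$ is completed.

In every completed round $\ell\ge\ell_0$ we have $2^{m_\ell}\ge2^{\ell_0}\ge D+2$. By Lemma 5, the ball used in that round contains $x^*$. After round $\ell_0$, it follows that
$$\|\bar x-x^*\|\le2\cdot2^{-m_{\ell_0}}\le4\cdot2^{-c\sqrt k}.$$
Later rounds project onto convex sets containing $x^*$, and cannot increase this distance. This proves (6).

Inequality (7) follows from (6) and (2) with $v=x^*$. The last assertion holds because a convex function that is finite near $x^*$ is Lipschitz near $x^*$. ∎

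The algorithm does not know $p_0$, $\rho$, $L$, $\mu$ or $D$. Once these are fixed, (6) does not depend on $n$. If no budget is given in advance, one can run budgets $2,4,8,\dots$; the same rate then holds with $c/2$ in place of $c$.

### 3.3 Optimality of the rate

A *query* returns the values and gradients of all smooth terms at a chosen point. In the instances below all $g_i$ vanish, so their proximal maps give no information. Query points and the output are unrestricted.

**Theorem 8.** *There is an absolute constant $k_0$ with the following property. Let $N\ge1$, $k\ge k_0$ and $n\ge3k$. For every deterministic algorithm making $k$ queries, there is a semialgebraic instance of (1) that satisfies Assumption 1 with $L=\mu=1$, has type $(1,10^{-3})$ and has $\|x^*\|\le2$, on which the output $\hat x$ satisfies*
$$\|\hat x-x^*\|\ge e^{-111\sqrt k}.$$

With $x^0=0$, the constants in Theorem 7 can be chosen to depend only on $N$ over this class. Its minimax error is therefore $e^{-\Theta(\sqrt k)}$ for every fixed $N$.

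*Proof.* We fix an analytic curve, and answer each query with a cut that reveals only part of one point on it.

**Step 1: the curve.** Let $d=\lceil14\sqrt k\rceil$. For large $k$, we can choose orthonormal vectors
$$e_0,\dots,e_k,\quad e_1',\dots,e_{k+1}',\quad a_0,\dots,a_d$$
in $\mathbb R^n$. Let $J=[0,10^{-3}]$, let $B$ be the closed ball of radius $9/8$ about $0$, and let $\iota_B$ be its convex indicator. For $t\in J$, put
$$y(t)=\frac1k\sum_{i=0}^dt^ia_i,\qquad q(t)=(1-t)e_0+y(t),\qquad\xi(t)=-t\,q(t),\qquad\lambda(t)=t+\frac1k .$$
Define affine functions
$$\Lambda_t(x)=\int_0^t\langle\xi(u),q'(u)\rangle\,du+\langle\xi(t),x-q(t)\rangle .$$
For a subspace $V$ with orthogonal projector $P_V$, put
$$M_V(t)=\lambda(t)\|(I-P_V)y(t)\|^2 .$$

The vectors $y,y',y''$ are $O(1/k)$ on $J$. Uniformly in $t\in J$, $x\in B$ and $V$,
$$\partial_t\Lambda_t(x)=\langle\xi'(t),x-q(t)\rangle,\qquad\partial_t^2\big(\Lambda_t(x)+M_V(t)\big)=2\langle x,e_0\rangle-3+4t+O(1/k).$$
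Choose $k_0$ so that the following hold on $J$ for $k\ge k_0$:

- this second derivative is at most $-1/2$;
- $q(t)\in B$, $\|\xi'(t)\|\le2$, $\|y'(t)\|\le1/2$ and $13\sqrt{\lambda(t)}\le1/2$;
- the map $t\mapsto\sqrt{\lambda(t)}\,y(t)$ is $\frac14$-Lipschitz (its derivative is $O(k^{-1/2})$).

Taking $V=\mathbb R^n$ and $x=q(t)$, we obtain

$$\Lambda_\tau(q(t))\le\Lambda_t(q(t))-\tfrac14(t-\tau)^2\qquad(t,\tau\in J). \tag{8}$$

**Step 2: the cuts.** We construct subspaces $\mathbb Re_0=V_0\subset V_1\subset\cdots$ and affine functions $C_j$ with gradients in $V_j$. The space $V_j$ will lie in the span of $e_0,\dots,e_j$, $e_1',\dots,e_j'$ and $a_0,\dots,a_d$. Write $M_j=M_{V_j}$.

At step $j$ we are given a point $z_j$ in $V_j'=V_{j-1}\oplus\mathbb Re_j'$. For $\tau\in J$, set
$$\widetilde C^\tau(x)=\Lambda_\tau(P_{V_j'}x)+M_{j-1}(\tau),$$
$$\widetilde\Phi^\tau=\max\{C_1,\dots,C_{j-1},\widetilde C^\tau\}+\iota_B+\tfrac12\|\cdot-z_j\|^2 .$$
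The unique minimizer of $\widetilde\Phi^\tau$ is continuous in $\tau$. It lies in $V_j'$, because projecting onto $V_j'$ does not increase $\widetilde\Phi^\tau$. For $x\in B$, the unique maximizer over $J$ of $t\mapsto\Lambda_t(x)+M_{j-1}(t)$ is continuous in $x$.

The composition of these two maps sends $J$ continuously into itself, so it has a fixed point $\tau=\tau_j$. Let $\tilde x$ be the corresponding minimizer. Strong concavity gives

$$\Lambda_t(\tilde x)+M_{j-1}(t)\le\Lambda_\tau(\tilde x)+M_{j-1}(\tau)-\tfrac14(t-\tau)^2\qquad(t\in J). \tag{9}$$

Put $r=(I-P_{V_{j-1}})y(\tau)$, $\sigma=\|r\|$, $\lambda=\lambda(\tau)$ and $\beta=(169\lambda)^{1/4}$. We check below that $\sigma>0$. Define
$$\hat w=-\beta\frac r\sigma+\sqrt{1-\beta^2}\,e_j,\qquad w=\frac{(\tau+2\lambda)\sigma}\beta\,\hat w,\qquad v=w+\tau r .$$
Then $\hat w$ is a unit vector, and $v$ and $w$ are orthogonal to $V_j'$. Also $v\in-2\lambda r+\mathbb Re_j$ and $\|v\|\le\|w\|\le3\lambda\sigma/\beta$. Set $V_j=V_j'\oplus\mathbb R\hat w$ and

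$$C_j=\widetilde C^\tau+\langle w,\cdot\rangle=\Lambda_\tau+M_{j-1}(\tau)+\langle v,\cdot\rangle . \tag{10}$$

The second equality uses $(I-P_{V_j'})\xi(\tau)=-\tau r$. Finally, let
$$h_j=\max_{i\le j}C_i+\iota_B,\qquad x_j=\operatorname{prox}_{h_j}(z_j).$$
The same projection argument shows that $x_j\in V_j$.

Let $\Sigma_j$ be the Gram matrix of the vectors $(I-P_{V_j})a_i$, and let $b=(1,\tau,\dots,\tau^d)^\top$. Then $\Sigma_0=I$, $\sigma^2=k^{-2}b^\top\Sigma_{j-1}b$, and
$$\Sigma_j=\Sigma_{j-1}-\beta^2\frac{\Sigma_{j-1}bb^\top\Sigma_{j-1}}{b^\top\Sigma_{j-1}b}.$$
Since $\beta^2\le1/2$, induction shows that $\Sigma_j$ is positive definite and that $\sigma>0$ at every step. By the Sherman–Morrison formula, $Q_j=\Sigma_j^{-1}$ obeys the recursion in Lemma 6, with
$$\delta_j=\frac{\beta^2}{1-\beta^2}\le26\sqrt{\tau_j+1/k}.$$
Consequently, with $V_{k+1}'=V_k\oplus\mathbb Re_{k+1}'$,

$$\operatorname{dist}(q(0),V_{k+1}')=k^{-1}\sqrt{(\Sigma_k)_{00}}\ge e^{-111\sqrt k}. \tag{11}$$

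**Step 3: two properties of the cuts.** We claim that, for all $t\in J$,

$$C_j(q(t))\le\Lambda_t(q(t)), \tag{12}$$

$$\Lambda_t(x_j)+M_j(t)\le C_j(x_j). \tag{13}$$

For (12), note that $M_{j-1}(\tau)=\lambda\sigma^2$ and
$$\langle v,q(t)\rangle=-2\lambda\langle r,y(t)\rangle\le-2\lambda\sigma^2+2\lambda\sigma\|y(t)-y(\tau)\| .$$
By (8) and (10),
$$C_j(q(t))-\Lambda_t(q(t))\le-\tfrac14(t-\tau)^2+\lambda\|y(t)-y(\tau)\|^2\le0 .$$

For (13), put $\Phi=h_j+\frac12\|\cdot-z_j\|^2$ and $\Delta=x_j-\tilde x$. On $B$ we have $|\Phi-\widetilde\Phi^\tau|\le|\langle w,\cdot\rangle|$, and $\langle w,\tilde x\rangle=0$. Adding the strong convexity inequalities at the two minimizers gives
$$\|\Delta\|^2\le\widetilde\Phi^\tau(x_j)-\Phi(x_j)\le\|w\|\|\Delta\| .$$
Thus $\|\Delta\|\le\|w\|$. Using (9), (10) and $\langle v,\tilde x\rangle=0$, we get
$$\begin{aligned}\Lambda_t(x_j)+M_{j-1}(t)-C_j(x_j)&\le-\tfrac14(t-\tau)^2+\langle\xi(t)-\xi(\tau)-v,\Delta\rangle\\&\le-\tfrac14(t-\tau)^2+2|t-\tau|\,\|w\|+\|w\|^2\\&\le-\tfrac18(t-\tau)^2+9\|w\|^2 .\end{aligned}$$

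On the other hand, $M_{j-1}(t)-M_j(t)=\psi(t)^2$, where $\psi(t)=\sqrt{\lambda(t)}\langle y(t),\hat w\rangle$. This function is $\frac14$-Lipschitz, and $\psi(\tau)^2=\lambda\beta^2\sigma^2$. Hence
$$M_{j-1}(t)-M_j(t)\ge\tfrac12\lambda\beta^2\sigma^2-\tfrac1{16}(t-\tau)^2 .$$
Since $9\|w\|^2\le81\lambda^2\sigma^2/\beta^2=\frac{81}{169}\lambda\beta^2\sigma^2$, inequality (13) follows.

**Step 4: the function.** Define
$$h=\max\Big\{\max_{j\le k}C_j,\ \max_{t\in J}\Lambda_t\Big\}+\iota_B,\qquad F(z)=\min_x\Big\{h(x)+\tfrac12\|x-z\|^2\Big\}.$$
The function $F$ is convex and semialgebraic, and $\nabla F=I-\operatorname{prox}_h$ is $1$-Lipschitz.

For $i>j$, relations (10) and (13) give
$$C_i(x_j)=\Lambda_{\tau_i}(x_j)+M_{i-1}(\tau_i)\le\Lambda_{\tau_i}(x_j)+M_j(\tau_i)\le C_j(x_j).$$
By (13) we also have $\Lambda_t(x_j)\le C_j(x_j)$ for all $t\in J$. Thus $h\ge h_j$ with equality at $x_j$, and so $\operatorname{prox}_h(z_j)=x_j$. In particular,

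$$F(z_j)=h_j(x_j)+\tfrac12\|x_j-z_j\|^2,\qquad\nabla F(z_j)=z_j-x_j\in V_j . \tag{14}$$

These values are determined at step $j$, whatever the later points are.

By (8) and (12), $h\ge\Lambda_t$ with equality at $q(t)$. Hence $\xi(t)\in\partial h(q(t))$, which means
$$\nabla F((1-t)q(t))=-t\,q(t).$$
So $q(0)$ minimizes $F$. For $0<\zeta<10^{-3}$, the minimizer of $F+\frac\zeta2\|\cdot\|^2$ is
$$Z(\zeta)=\frac1{1+\zeta}\,q\Big(\frac\zeta{1+\zeta}\Big).$$
This expression is holomorphic for $|\zeta|<10^{-3}$, and satisfies $\|Z(\zeta)-q(0)\|\le1$ there.

**Step 5: the resisting oracle.** We run the algorithm while building a linear isometry $U$, starting from $Ue_0=e_0$. Suppose $U$ is defined on $V_{j-1}$ when the $j$-th query arrives. Extend it to $V_j'$ so that the query equals $Uz_j$ for some $z_j\in V_j'$. Carry out Step 2, extend $U$ to $V_j$, and answer with the value in (14) and the gradient $U(z_j-x_j)$.

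After $k$ queries, extend $U$ so that $\hat x\in UV_{k+1}'$. Then extend it to an orthogonal map of $\mathbb R^n$.

Take $f_N=F\circ U^{-1}$ and $\omega=\frac12\|\cdot\|^2$, and let all other terms be zero. By (14), all answers were correct for this instance. Its fixed points are $x(\varepsilon)=UZ(\varepsilon_N)$. Lemma 1 gives $x^*=Uq(0)$, so $\|x^*\|\le2$. Since $x_p(t)=UZ(t^p)$ for every $p$, the instance has type $(1,10^{-3})$. Finally, (11) gives the asserted error. ∎

## 4 An Extension to Multilevel Fixed-Point Problems

Let $T_1,\dots,T_N$ be non-expansive maps of $\mathbb R^n$, and let $T_{N+1}$ be an $r$-contraction. Put $\Omega_0=\mathbb R^n$ and
$$\Omega_i=\{x\in\Omega_{i-1}:\ \langle x-T_ix,\,y-x\rangle\ge0\ \text{ for all }y\in\Omega_{i-1}\}.$$
These sets are closed and convex. If $\Omega_N\ne\emptyset$, then $\Omega_{N+1}$ consists of one point $x^*$. For $N=2$, convergence to this point is studied in [1], assuming bounded iterates and bounded linear regularity of $T_1$.

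**Theorem 9.** *Suppose $\Omega_N\ne\emptyset$ and all $T_i$ are definable on an open ball about $x^*$. Run Algorithm 1 with $T_i^s=(1-s)I+sT_i$. Then $\|\bar x^k-x^*\|=O(2^{-c\sqrt k})$ for some $c>0$.*

*Proof.* Inequality (3) holds with $L=1$ and $\mu=1-r$, and the relations $y=T_i^s(x)$ are definable near $x^*$. The proofs of Proposition 4, Lemma 5 and (6) therefore apply once the conclusion of Lemma 1 is verified.

Let $A_i=I-T_i$, $B_{N+1}=A_{N+1}$ and $B_i=A_i+\varepsilon_iB_{i+1}$. Each $A_i$ is monotone, and each $B_i$ is Lipschitz and strongly monotone. Let $v_i$ solve the variational inequality for $B_i$ on $\Omega_{i-1}$. Then $x(\varepsilon)=v_1$ and $v_{N+1}=x^*$. Also $y_i(\varepsilon)\to v_1$ as $\varepsilon_0\downarrow0$.

Since $v_{i+1}\in\Omega_i$, monotonicity gives $\langle A_iv_i,v_{i+1}-v_i\rangle\le0$. The inequality defining $v_i$ then yields $\langle B_{i+1}v_i,v_{i+1}-v_i\rangle\ge0$. If $\kappa>0$ is a strong monotonicity constant of $B_{i+1}$, it follows that
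$$\kappa\|v_i-v_{i+1}\|^2\le\langle B_{i+1}v_{i+1},\,v_{i+1}-v_i\rangle .$$
Thus $v_i$ stays bounded as $\varepsilon_i\downarrow0$. By continuity its cluster points lie in $\Omega_i$, where the right side is non-positive. Hence $v_i\to v_{i+1}$. ∎

## 5 Conclusion

For subanalytic convex hierarchies of any depth, the averaged proximal-gradient map of [1], combined with restarts and extrapolation, reaches distance $\eta$ from the solution in $O(\log^2(1/\eta))$ iterations. Depth and degeneracy affect only the constants. No deterministic first-order method improves this order uniformly over all dimensions on the class of Theorem 8. We have not determined the best dependence of the constants on $N$, or whether randomization can help.
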